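# The Minimax Regret of Sleeping Bandits with a Known Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sleeping bandit, only some of the $K$ arms are available in each of $T$ rounds, and the learner competes with the best ranking of the arms. Availability is often scheduled in advance, but the classical $\Omega(K\sqrt T)$ lower bound relies on hiding it. For a known schedule, the minimax regret was known only to lie between $\sqrt{KT}$ and $K\sqrt{T\ln K}$. We close this polynomial gap. Even if the pairs (available set, rewards) are i.i.d. and all the sets are announced before play, the regret is $\Omega(K\sqrt T)$ for $T\ge K^5$, and at least $K^{-o(1)}\min\{T,K\sqrt T\}$ for every $T$. For this model we give an algorithm with regret $O(K\sqrt{T\ln\ln T})$. For adaptive rewards we determine the minimax regret up to a constant factor, for all $K$ and $T$.

## 1 INTRODUCTION

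Advertisements are paused, products go out of stock, and servers are taken down for maintenance. Kleinberg et al. (2010) modeled such options as *sleeping* arms and measured regret against the best ranking, which always plays its highest available arm. They proved an upper bound $O(K\sqrt{T\ln K})$ and a lower bound $\Omega(K\sqrt T)$. Their lower bound plays a sequence of bandit games and removes the best arm after each one, so announcing the schedule would reveal the best arms. Yet campaigns and maintenance usually follow a calendar. *Can a learner who is given the calendar do polynomially better?*

There are reasons to expect so. With full information and experts that never return, Shayestehmanesh et al. (2019) showed that knowing the order of departure reduces the regret, because fewer rankings behave differently. They asked whether their approach extends to bandits. For i.i.d. availability that is independent of the rewards, work starting with Kanade et al. (2009) led to the $\tilde O(\sqrt{KT})$ bound of Schneider and Zimmert (2023). The tight lower bounds for bandits with expert advice do not decide the question either. Ito (2024) hides the current advice from the learner, and Chase et al. (2025) adapt the advice to the learner's pulls. To our knowledge, no lower bound above $\sqrt{KT}$ was known for an announced schedule.

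We show that the answer is no. Section 2.1 gives lower bounds for stochastic rewards, which also show that the $\tilde O(\sqrt{KT})$ rate fails once rewards may be correlated with availability. Section 2.2 gives a nearly matching algorithm, and Section 2.3 gives the exact rate for adaptive rewards. The proofs are in the appendices.

## 2 REGRET BOUNDS WHEN THE SCHEDULE IS KNOWN

There are $K\ge2$ arms and $T\ge1$ rounds. Before play, the learner is shown the *schedule* $S_1,\dots,S_T$, a sequence of nonempty subsets of $[K]$. In round $t$ it plays $I_t\in S_t$ and observes only $X_t(I_t)$, where $X_t\in[-1,1]^K$ is the reward vector. For a ranking $\sigma$ of the arms, let $\sigma(S)$ be the highest arm of $S$. The regret is
$$R_T=\max_\sigma\sum_{t=1}^T X_t(\sigma(S_t))-\sum_{t=1}^T X_t(I_t).$$

We consider three kinds of environment.

- **Stochastic:** the pairs $(S_t,X_t)$ are i.i.d. from an unknown joint law.
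- **Oblivious:** the schedule and the rewards are arbitrary and fixed before play.
- **Adaptive:** the schedule is fixed before play, while $X_t$ may be random and may depend on earlier rounds.

Let $V_{\rm sto},V_{\rm obl},V_{\rm ada}$ be the corresponding values of $\inf_{\text{learner}}\sup_{\text{environment}}\mathbb E[R_T]$. Conditioning on the environment's draws shows that
$$V_{\rm sto}\le V_{\rm obl}\le V_{\rm ada}.$$
Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We have not optimized them.

### 2.1 LOWER BOUNDS FOR STOCHASTIC REWARDS

Fix an integer $r$. Take $\lceil K/2\rceil$ arms, called *candidates*, that are always available. Take also $r$ disjoint pools of $n=\lfloor K/(2r)\rfloor$ further arms, called *blockers*, whose reward is always zero. In round $t$, one independent uniform blocker from each pool is available. Call this set of $r$ blockers $z_t$.

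Let $\theta$ assign a bit to each blocker, and let $f_\theta(z)$ indicate that $\theta=1$ on all of $z$. For a candidate $g$, the ranking $\sigma_{g,\theta}$ lists the blockers with bit $0$, then $g$, then everything else. It plays $g$ when $f_\theta(z_t)=1$, and otherwise plays a blocker. For uniform $\theta$, it plays $g$ with probability $\beta=2^{-r}$. The encoding of Boolean clauses by rankings is due to Kanade and Steinke (2014), who used it for computational hardness.

> **Theorem 2.1.** If $T\ge K^5$, then $V_{\rm sto}\ge cK\sqrt T$.

> **Theorem 2.2.** For all $K$ and $T$, $\;V_{\rm sto}\ge e^{-C\sqrt{\ln K}}\min\{T,K\sqrt T\}$.

The proofs are in Appendices A and B. In each proof all the hard instances share one law of availability, so knowing that law does not help either.

**Why the two sources of difficulty multiply.** Suppose one candidate $g$ is slightly better on the rounds selected by $\theta$. A learner who is told $\theta$ faces an ordinary bandit with about $K$ arms. A learner who is told $g$ has about $K$ bits to learn. A learner who is told neither must test the candidates one at a time, and we show that each test costs about as much as learning $\theta$. Hiding one special group of experts among many follows Ito (2024) and Chase et al. (2025).

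The new difficulty is that the learner sees every $z_t$ in advance and can save its tests for the most useful rounds. For Theorem 2.1 we handle this with a recursion between conditional likelihood ratios. For Theorem 2.2 we use the low-degree expansion of the likelihood ratio (Hopkins, 2018), and show that a learner with few pulls cannot use the high-degree terms.

### 2.2 THE RANKING ELIMINATION ALGORITHM

Algorithm 1 is a phased form of policy elimination (Dudík et al., 2011) that plans its exploration on the announced schedule. Put $H=K\ln(4\lceil\ln(T+1)\rceil)$, and let $C_0$ be a large absolute constant.

> **Algorithm 1: Ranking elimination**
>
> **Input:** the schedule. **Initialization:** $\Pi$ is the set of all rankings.
>
> **For** phases $j=1,2,\dots$, stopping after round $T$:
>
> 1. Take the next $n_j=2^{j-1}\lceil4KH\rceil$ rounds and set $\gamma_j=\sqrt{KH/n_j}$.
> 2. Choose a distribution $\pi$ on $\Pi$ that maximizes $\sum_t\sum_{a\in S_t}\ln q_t(a)$ over these rounds, where $q_t(a)=(1-\gamma_j)\,\pi\{\sigma:\sigma(S_t)=a\}+\gamma_j/|S_t|$.
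> 3. Play $I_t\sim q_t$ independently. Set $F_t(\sigma)=X_t(I_t)\mathbf 1\{I_t=\sigma(S_t)\}/q_t(I_t)$ and $\hat v(\sigma)=n_j^{-1}\sum_tF_t(\sigma)$.
> 4. Delete every $\sigma$ with $\hat v(\sigma)<\max_{\Pi}\hat v-2C_0\gamma_j$.

> **Theorem 2.3.** For all $K$ and $T$, $\;V_{\rm sto}\le CK\sqrt{T\ln\ln(T+2)}$. Algorithm 1 attains this bound when $\ln T\le K$.

The proof is in Appendix C. When $T$ is polynomial in $K$, the factor $\ln K$ of Kleinberg et al. (2010) becomes $\ln\ln K$.

The gain comes from a counting argument (Proposition 2). An estimate depends on a ranking only through the rounds in which the ranking agrees with the learner. That set of rounds can be recovered from a few of its members and two counters per arm: the arm's number of wins and its number of remaining appearances.

### 2.3 THE EXACT RATE FOR ADAPTIVE REWARDS

> **Theorem 2.4.** For all $K$ and $T$,
> $$V_{\rm ada}=\Theta\Big(\min\Big\{T,\;K\sqrt{T\ln\min\{K,\,2+T/K^2\}}\Big\}\Big).$$

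The proof is in Appendix D. For fixed $\eta>0$ and $T\ge K^{2+\eta}$, this rate is $K\sqrt{T\ln K}$, which is attainable without the schedule. In that range the schedule is worth at most a constant factor in the worst case.

The lower bound hides many groups of $L$ candidates. A ranking built on one group can insert each blocker in any of $L+1$ positions, and this choice produces the factor $\ln L$. The groups are induced matchings built from error-correcting codes, an idea of Alon et al. (2012).

## 3 CONCLUSIONS

With a known schedule, the minimax regret of sleeping bandits is $K^{\pm o(1)}\min\{T,K\sqrt T\}$ for stochastic, oblivious and adaptive rewards alike. The adaptive rate is determined up to a constant. For $T\ge K^5$, our bounds still differ by a factor $O(\sqrt{\min\{\ln K,\ln\ln T\}})$ for stochastic rewards and $O(\sqrt{\ln K})$ for oblivious rewards. Our algorithms are not computationally efficient. Our hard schedules let arms return, so the lower bounds do not cover schedules in which every departure is final.

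## A The stochastic lower bound for long horizons

**Theorem 2.1.** *If $T\ge K^5$, then $V_{\rm sto}\ge cK\sqrt T$.*

Facts (F1)–(F5) are stated in Appendix E. By (F1), we may assume that $K$ exceeds a large absolute constant.

**First step: The instances.** Use the arms of Section 2.1 with $r=\lfloor\frac32\log_2K\rfloor$, so that $K^{-3/2}\le\beta<2K^{-3/2}$. For an absolute constant $\kappa\le1/2$ chosen below, set
$$\varepsilon=\frac{\kappa K}{\beta\sqrt T},\qquad N=\lceil\beta T/K\rceil,\qquad h=\lceil100\beta N\rceil .$$
Since $T\ge K^5$,
$$\varepsilon\le\kappa,\qquad \varepsilon^2h\le202\kappa^2K,\qquad \varepsilon\beta\sqrt N\le K^{-1/4},\qquad T/N\le K^{5/2}.\tag{1}$$

Given $z_t$, the candidates have independent rewards in $\{-1,1\}$. Under the law $P_0$, all have mean $-\varepsilon$. The law $P_{g,\theta}$ is the same, except that $g$ has mean $+\varepsilon$ whenever $f_\theta(z_t)=1$.

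Fix a learner, and let $N_g$ be its number of pulls of $g$. Under $P_0$, a ranking with the blockers on top earns zero, so $\mathbb E_0R_T\ge\varepsilon\sum_g\mathbb E_0N_g$. If this sum is at least $\beta T/100$, we are done, because $\varepsilon\beta T=\kappa K\sqrt T$. Otherwise some $g$ has $\mathbb E_0N_g\le N/50$. Fix that $g$. Then
$$P_0(N_g\ge N)\le1/50.\tag{2}$$

**Second step: A truncated likelihood ratio.** Call round $t$ a *probe* if it is one of the first $N$ pulls of $g$. Call it a *hit* for $\theta$ if it is one of the first $h$ probes with $f_\theta(z_t)=1$. Let $Y_t$ be the observed reward, and define
$$\lambda(y)=\frac{1+\varepsilon y}{1-\varepsilon y},\qquad L_t(\theta)=\prod_{\text{hits }s\le t}\lambda(Y_s).$$

Let $\mathcal F_t$ be generated by the whole schedule, the learner's random seed, and the first $t$ observations. For fixed $\theta$, whether $t$ is a hit is determined by $\mathcal F_{t-1}$. At a hit, $\lambda(Y_t)$ has conditional mean one under $P_0$, and $|\lambda(Y_t)-1|\le4\varepsilon$. Hence, for each set $J$ of blockers and uniform $\theta$,
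$$Z_t^J=\mathbb E_\theta[L_t(\theta)\mid\theta=1\text{ on }J]$$
is a $P_0$-martingale that starts at one.

Put $q=32$ and
$$\|W\|_t=\max_{z_{t+1},\dots,z_T}\mathbb E_0\big[|W|^q\mid z_{t+1},\dots,z_T\big]^{1/q}.$$
Let $a_j$ be the maximum of $\|Z_t^J\|_t$ over all $t$ and all $J$ with at most $j$ blockers in each pool.

At a hit, $\lambda(Y_t)^q$ has conditional mean at most $1+C\varepsilon^2$. So $L_t(\theta)^q$, divided by one factor $1+C\varepsilon^2$ per hit, is a supermartingale. There are at most $h$ hits, and (1) gives, for every $j$,
$$a_j\le e^{C_1\kappa^2K}\tag{3}$$
with $C_1$ absolute.

**Third step: A recursion for $a_j$.** Let $k=\lfloor2^{-q}n\rfloor$, and let $J$ have at most $j\le k$ blockers per pool. Given $\theta=1$ on $J$, the probability that $f_\theta(z_s)=1$ is $p_s=\beta2^{|z_s\cap J|}$. Since $L_{s-1}\ge0$,
$$|Z_s^J-Z_{s-1}^J|\le4\varepsilon\,\mathbf 1\{s\text{ is a probe}\}\,W_s,\qquad W_s=p_sZ_{s-1}^{J\cup z_s}.$$

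There are at most $N$ probes. However the learner selects them, Hölder's inequality gives
$$\Big(\sum_{\text{probes }s\le t}W_s^2\Big)^{1/2}\le N^{1/2-1/q}\Big(\sum_{s\le t}W_s^q\Big)^{1/q}.$$

Given $z_s,\dots,z_T$, the set $J\cup z_s$ is fixed and has at most $j+1$ blockers per pool. The conditional mean of $W_s^q$ is therefore at most $p_s^qa_{j+1}^q$. For $s\le t$, the set $z_s$ is independent of $z_{t+1},\dots,z_T$, and
$$\mathbb E\,p_s^q\le\beta^q(1+2^qj/n)^r\le\beta^q2^r=\beta^{q-1}.$$

Burkholder's inequality (F2), applied conditionally, and (1) now give
$$\|Z_t^J-1\|_t\le C\varepsilon\beta\sqrt N\Big(\frac T{N\beta}\Big)^{1/q}a_{j+1}\le CK^{-1/8}a_{j+1}\le\rho\,a_{j+1},\tag{4}$$
where $\rho=K^{-1/9}\le1/2$. Thus $a_j\le1+\rho a_{j+1}$ for $j\le k$.

Since $k\ge cK/\ln K$, we have $\rho^{k-1}\le e^{-c_1K}$ with $c_1$ absolute. Choose $\kappa$ so that $C_1\kappa^2\le c_1$. Iterating the recursion and using (3),
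$$a_1\le a_2\le2+\rho^{k-1}a_{k+1}\le3.$$
By (4), every $J$ with at most one blocker per pool satisfies
$$\|Z_t^J-1\|_t\le3\rho.\tag{5}$$

**Fourth step: Removing the truncation.** Let $\tilde P$ be the law of $\theta$ and the history that has density $L_T(\theta)$ with respect to uniform $\otimes\,P_0$. By (2), and (5) with $J=\emptyset$,
$$\tilde P(N_g\ge N)\le1/50+3\rho.$$

Let $U$ be the number of hits. By Hölder's inequality, and (5) with $J=z_s$ and $t=s-1$,
$$\tilde{\mathbb E}U\le\beta\sum_{s\le T}\mathbb E_0\big[\mathbf 1\{s\text{ is a probe}\}Z_{s-1}^{z_s}\big]\le\beta N\big(1+3\rho(T/N)^{1/q}\big)\le2\beta N.$$
The last inequality uses $(T/N)^{1/q}\le K^{5/64}$. So $\tilde P(U=h)\le1/50$, and the event $G=\{N_g<N,\ U<h\}$ has $\tilde P(G)\ge0.9$.

Let $P$ be the law in which $\theta$ is uniform and the game is played under $P_{g,\theta}$. On $G$, every pull of $g$ with $f_\theta(z_t)=1$ is a hit, so $P$ and $\tilde P$ have the same density there. Hence $P(N_g<N)\ge0.9$.

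**Fifth step: The regret.** Let $F=\sum_tf_\theta(z_t)$. Under $P$,
$$\mathbb EF=\beta T,\qquad \operatorname{Var}F\le\beta T+\beta^2T^2\big((1+1/n)^r-1\big).$$
For large $K$, Chebyshev's inequality gives $P(F\ge\beta T/2)\ge0.9$.

The ranking $\sigma_{g,\theta}$ earns $\varepsilon\mathbb EF$ in expectation. The learner earns at most $\varepsilon\mathbb E\min\{F,N_g\}$, since only pulls of $g$ with $f_\theta(z_t)=1$ have positive mean. Therefore
$$\mathbb ER_T\ge\varepsilon\mathbb E(F-N_g)^+\ge0.8\,\varepsilon(\beta T/2-N)\ge\kappa K\sqrt T/4.$$
Some fixed $\theta$ attains at least this average. ∎

## B The stochastic lower bound for all horizons

**Theorem 2.2.** *For all $K$ and $T$, $V_{\rm sto}\ge e^{-C\sqrt{\ln K}}\min\{T,K\sqrt T\}$.*

**First step: The instances.** By (F1), we again assume that $K$ is large. Use the arms of Section 2.1 with $r=\lceil\sqrt{\log_2K}\rceil$, and set
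$$D=\lfloor nK^{-6/r}\rfloor,\qquad N=\frac{16T}{\beta K},\qquad\varepsilon^2=\min\Big\{1,\frac D{2eN}\Big\}.$$
Then $\beta$ and $D/K$ are both at least $e^{-C\sqrt{\ln K}}$. Also $\varepsilon^2T\le K^2$ and $N\le\beta T/4$.

Let $\chi_\theta(z)=\prod_{b\in z}(2\theta_b-1)$. Under $P_0$, the candidates' rewards are independent uniform signs. The law $P_{g,\theta}$ is the same, except that $g$ has mean $\varepsilon\chi_\theta(z_t)$.

Fix a learner, and choose $g$ with $\mathbb E_0N_g\le2T/K$. The event $A=\{N_g>N\}$ then has $P_0(A)\le\beta/8$. Let $P$ be the mixture of the $P_{g,\theta}$ over uniform $\theta$.

Put $\xi_t=\chi_\theta(z_t)X_t(g)$. The likelihood ratio of all the rewards, observed or not, is
$$\prod_{t\le T}(1+\varepsilon\xi_t)=1+\sum_{k\ge1}\varepsilon^ke_k(\xi),$$
where $e_k$ is the elementary symmetric polynomial of degree $k$. We bound the contributions of low and high degrees to $P(A)-P_0(A)$ separately.

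**Second step: Degrees at most $D$.** For a set $W$ of $k$ rounds, $\mathbb E_\theta\prod_{t\in W}\chi_\theta(z_t)$ equals one if every blocker appears an even number of times in these rounds, and zero otherwise. In one pool, even multiplicities require that the $k$ draws can be split into equal pairs. This has probability at most $(k/n)^{k/2}$.

Under $P_0$, given the schedule, the products $\prod_{t\in W}X_t(g)$ are orthonormal. Since $(D/n)^{r/2}\le K^{-3}$,
$$\mathbb E_0\Big(\mathbb E_\theta\sum_{k=1}^D\varepsilon^ke_k(\xi)\Big)^2\le\sum_{k=1}^D(\varepsilon^2T)^k(D/n)^{kr/2}\le\frac2K.$$
By Cauchy–Schwarz, these degrees contribute at most $\sqrt{2/K}$.

**Third step: Degrees above $D$.** Fix $\theta$. Let $\mathcal G$ be generated by the schedule, the learner's seed, the rewards of all other arms, and the outcomes of the first $\lfloor N\rfloor$ pulls of $g$. The event $A$ is $\mathcal G$-measurable. Under $P_0$, given $\mathcal G$, the remaining rewards of $g$ are independent uniform signs. Thus $\mathbb E_0[e_k(\xi)\mid\mathcal G]$ is $e_k$ evaluated on the $\xi_t$ of those pulls alone.

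Pad that list to length $\lfloor N\rfloor$ with fresh signs. The padded list consists of independent uniform signs, however the pulls were chosen. By Jensen's inequality, padding can only increase the second moment below. Hence
$$\mathbb E_0\Big(\mathbb E_0\Big[\sum_{k>D}\varepsilon^ke_k(\xi)\Bigm|\mathcal G\Big]\Big)^2\le\sum_{k>D}\binom{\lfloor N\rfloor}k\varepsilon^{2k}\le\sum_{k>D}\Big(\frac{eN\varepsilon^2}k\Big)^k\le2^{-D}.$$
These degrees contribute at most $2^{-D/2}$.

**Fourth step: The regret.** For large $K$,
$$P(A)\le\beta/8+\sqrt{2/K}+2^{-D/2}\le\beta/4.$$
So $\mathbb EN_g\le N+\beta T/4\le\beta T/2$, and the learner earns at most $\varepsilon\beta T/2$ in expectation. Since $f_\theta=1$ implies $\chi_\theta=1$, the ranking $\sigma_{g,\theta}$ earns $\varepsilon\beta T$. For some $\theta$, the expected regret is therefore at least
$$\frac{\varepsilon\beta T}2=\frac\beta2\min\Big\{T,\sqrt{\frac{D\beta KT}{32e}}\Big\}\ge e^{-C\sqrt{\ln K}}\min\{T,K\sqrt T\}.\qquad∎$$

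## C The regret bound of the ranking elimination algorithm

**Theorem 2.3.** *For all $K$ and $T$, $V_{\rm sto}\le CK\sqrt{T\ln\ln(T+2)}$.*

If $\ln T>K$, apply (F5) to all $K!$ rankings and use $\ln K<\ln\ln T$. From now on, assume $\ln T\le K\le H$. Define
$$\mu(S,a)=\mathbb E[X_t(a)\mid S_t=S],\qquad v(\sigma)=\mathbb E\,\mu(S_t,\sigma(S_t)),\qquad v^*=\max_\sigma v(\sigma).$$

**First step: The variance of the estimates.** Consider a complete phase, with length $n$ and parameter $\gamma\le1/2$. At the maximizing $\pi$, the derivative of the objective towards any $\sigma\in\Pi$ is nonpositive. This gives
$$(1-\gamma)\sum_t\frac1{q_t(\sigma(S_t))}\le\sum_t\sum_{a\in S_t}\frac{(1-\gamma)\,\pi\{\sigma':\sigma'(S_t)=a\}}{q_t(a)}\le Kn.$$

Condition on the schedule and the earlier phases. The functions $F_t$ are then independent, and for $\sigma\in\Pi$,
$$\mathbb EF_t(\sigma)=\mu(S_t,\sigma(S_t)),\qquad|F_t(\sigma)|\le b:=K/\gamma,\qquad\sum_t\mathbb EF_t(\sigma)^2\le2Kn.$$

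**Second step: Uniform accuracy.** Let $D=\mathbb E\max_\Pi|\sum_t\xi_tF_t(\sigma)|$, with independent uniform signs $\xi_t$. Apply Proposition 3 to the pairs $(S_t,I_t)$ with weights $X_t(I_t)/q_t(I_t)$. With Jensen's inequality and (F4), this yields
$$D\le C\sqrt{H\,\mathbb E\max_\Pi\sum_tF_t(\sigma)^2}\le C\sqrt{H(2Kn+8bD)}.$$
Thus $D\le C(\sqrt{KHn}+bH)$, and both terms in the parentheses equal $\gamma n$. By (F4) with $x=2\ln T\le2H$, except with probability $T^{-2}$,
$$\max_\Pi\Big|\sum_t\big(F_t(\sigma)-\mu(S_t,\sigma(S_t))\big)\Big|\le C\gamma n.\tag{6}$$

Next apply Hoeffding's inequality to the random schedule, with a union bound over all rankings. Since $\ln(2\,K!\,T^2)\le CKH$, except with probability $T^{-2}$,
$$\max_\sigma\Big|\sum_t\big(\mu(S_t,\sigma(S_t))-v(\sigma)\big)\Big|\le C\gamma n.\tag{7}$$
The bound (7) also holds for an incomplete last phase, with $n$ its nominal length.

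**Third step: Summing over phases.** Except with probability $2/T$, these bounds hold in every phase. The exceptional event costs $O(1)$ in expectation.

Choose $C_0$ so that (6) and (7) imply $|\hat v-v|\le C_0\gamma_j$ on $\Pi$. Then an optimal ranking is never deleted, and every survivor of phase $j$ has $v(\sigma)\ge v^*-4C_0\gamma_j$. By (7) and $\gamma_{j-1}=\sqrt2\gamma_j$, each phase $j\ge2$ satisfies
$$\sum_t\Big(v^*-\sum_aq_t(a)\mu(S_t,a)\Big)\le C\gamma_jn_j=C\sqrt{KHn_j}.$$

These lengths double and are at most $2T$. The first phase costs at most $2\min\{n_1,T\}\le2\sqrt{n_1T}$. So the learner's expected reward is at least $Tv^*-C\sqrt{KHT}$. By Hoeffding's maximal inequality, the best ranking in hindsight earns at most $Tv^*+\sqrt{2T\ln K!}$ in expectation. Since $H\le CK\ln\ln(T+2)$, the theorem follows. ∎

## D The minimax regret for adaptive rewards

**Theorem 2.4.** *$V_{\rm ada}=\Theta\big(\min\{T,K\sqrt{T\ln\min\{K,2+T/K^2\}}\}\big)$.*

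**First step: The upper bound.** The regret never exceeds $2T$, which settles the case $T\le K^2$. Otherwise put $\alpha=K/\sqrt T$. Take a maximal family of $M$ rankings, any two of which play differently in more than $\alpha T$ rounds.

Sample $s=\lceil2\ln M/\alpha\rceil$ rounds independently and uniformly. Two members agree on all of them with probability at most $M^{-2}$, so some sample separates the whole family. Proposition 1 gives $M\le(e(1+s/K))^K$. Hence $x=(\ln M)/K$ satisfies $x\le1+\ln(2+2x/\alpha)$, which implies $\ln M\le CK\ln(2/\alpha)$. Also $\ln M\le K\ln K$.

By maximality, the total reward of every ranking is within $2\alpha T=2K\sqrt T$ of that of some member. Applying (F5) to the family proves the upper bound.

**Second step: The hard schedule.** Let $d\ge110$ be a multiple of 10 such that $Q=2^d$ satisfies
$$Q\le K/4,\qquad T\ge4Q^3K^2.\tag{8}$$
The case where no such $d$ exists is treated in the last step. Set
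$$L=2^{d/10},\quad w=\Big\lfloor\frac K{2Q}\Big\rfloor,\quad n=\Big\lfloor\frac K4\Big\rfloor,\quad B=\Big\lfloor\frac T{nQ}\Big\rfloor,\quad\varepsilon^2=\frac{QK\ln L}B.$$
Then $B\ge T/(KQ)$ and $\varepsilon\le1/2$.

Use $n$ blockers, one *gate* for each $x\in\mathbb F_2^d$, and one candidate for each $(y,i)\in\mathbb F_2^d\times[w]$. This is at most $K$ arms. Blockers and gates always pay zero.

The schedule has one *epoch* per blocker. Each epoch has one *block* of $B$ rounds per $x\in\mathbb F_2^d$, in the same order in every epoch. In block $x$ of epoch $b$, the available arms are blocker $b$, gate $x$, and the candidates $(y,i)$ with $|x+y|\ge d/2$, where $|\cdot|$ is Hamming weight. Leftover rounds offer only a blocker.

**Third step: Groups of candidates.** At least $Q(1/2-e^{-d/50})\ge Q/4$ vectors $v$ satisfy $d/2\le|v|\le3d/5$. For each one, choose a linear code $C_v$ supported on the support of $v$, with $L$ elements and minimum distance greater than $d/10$. Such a code can be built greedily on $d/2$ coordinates, because a ball of radius $d/10$ there has at most $2^{0.37d}$ points and $L\,2^{0.37d}<2^{d/2}$.

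A *group* is specified by $v$, a coset $A$ of $C_v$, and an index $i\in[w]$. It consists of the $L$ pairs
$$\big(\text{block }x,\ \text{candidate }(x+v,i)\big),\qquad x\in A.$$
The groups are disjoint, and their number $\Gamma$ satisfies $\Gamma L\ge Q^2w/4\ge QK/16$.

For distinct $x,x'\in A$, we have $|x+x'+v|=|v|-|x+x'|<d/2$. So in block $x\in A$, the only available candidate of the group is $(x+v,i)$.

Given a group, form a ranking as follows. Put the gates outside $A$ first. Then list the group's candidates, with those of later blocks higher, and insert the blockers among them. Put all other arms last. By choosing the position of blocker $b$, we can make this ranking play any suffix of the group's $L$ pairs in epoch $b$, possibly the empty suffix, and earn zero in the rest of that epoch. The suffix can be chosen separately for each epoch.

**Fourth step: The rewards.** Every group is *open* at the start of each epoch. It *closes* for the rest of the epoch after a block in which the candidate of its current pair has total reward at least $\varepsilon B/2$, counting rounds in which it was not pulled. A candidate pays zero in a block unless the two form a pair of an open group.

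Each pair of an open group runs the following process during its block, with independent randomness and rewards in $\{-1,1\}$. As before, $\lambda(y)=(1+\varepsilon y)/(1-\varepsilon y)$.

- Initially $p=1/3$, and the pair is secretly *live* with probability $1/3$.
- While the pair is live, its rewards are independent with mean $\varepsilon$. Otherwise they have mean $-\varepsilon(1+p)/(1-p)$.
- After a pull with outcome $y$, put $p'=p\lambda(y)$. A live pair stays live with probability $\min\{1,1/(3p')\}$. Then set $p=\min\{p',1/3\}$.

A pair that is not live never becomes live.

Condition on the learner's seed and on everything before the block. We claim that $p$ is the probability that the pair is live, given the observations made so far in the block. If this holds before a pull, that pull has conditional mean
$$p\varepsilon-\varepsilon(1+p)=-\varepsilon.$$
Bayes' rule then gives posterior $p\lambda(y)$, and the last rule reduces it to the new $p$. Pulls of other arms carry no information about this pair. The claim follows by induction. In particular, every pull of an open pair earns $-\varepsilon$ in expectation.

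**Fifth step: Keeping a group open requires many pulls.** Keep the same conditioning, and let $\nu$ be the expected number of pulls of the pair. Let $\Lambda_t$ be the product of $\lambda(y)$ over its pulls in the first $t$ rounds of the block. This is a nonnegative martingale with $\Lambda_0=1$. By induction, the final value of $p$ is
$$p=\frac{\Lambda_B}{3\max_{0\le t\le B}\Lambda_t}.$$

The maximal inequality gives $\Pr(\max_t\Lambda_t\ge e^u)\le e^{-u}$, so $\mathbb E\ln\max_t\Lambda_t\le1$. Each pull changes $\ln\Lambda$ by $-\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\ge-3\varepsilon^2$ in conditional mean. By Jensen's inequality, the pair stays live throughout the block with probability
$$\mathbb Ep\ge\frac{e^{-3\varepsilon^2\nu}}{3e}.$$

Draw in advance the $B$ rewards that the pair would pay while live. Their sum is below $\varepsilon B/2$ with probability at most $e^{-\varepsilon^2B/8}=L^{-QK/8}$. Call the pair *neglected* if $\nu\le\nu_0:=\ln L/(6\varepsilon^2)$. A neglected pair closes its group with conditional probability at least
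$$\frac{L^{-1/2}}{3e}-L^{-QK/8}\ge\frac{L^{-1/2}}{10}.$$

Now fix a group and an epoch, and let $s$ be the probability that the group closes. In expectation, at least $(1-s)L$ of its pairs are reached while it is open. It closes at most once, so in expectation at most $10\sqrt L\le L/4$ of those pairs are neglected. Its open pairs therefore receive at least $\nu_0L(3/4-s)$ pulls in expectation.

**Sixth step: The regret.** Let $\bar s$ be the average of $s$ over groups and epochs. Since $\varepsilon\nu_0L\Gamma\ge QK\ln L/(96\varepsilon)=\varepsilon B/96$, the learner's expected reward is at most
$$-\frac{n\varepsilon B}{96}\Big(\frac34-\bar s\Big)^+.$$

For each group, consider in hindsight the ranking whose suffix starts at the closing pair in every epoch where the group closes, and is empty in the other epochs. It earns at least $\varepsilon B/2$ per closing, because the later pairs pay zero. Averaging over groups, the best ranking earns at least $n\bar s\varepsilon B/2$ in expectation. Hence
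$$\mathbb ER_T\ge\frac{n\varepsilon B}{128}\ge\frac{\lfloor K/4\rfloor}{128}\sqrt{T\ln L}.\tag{9}$$

If some $d\ge110$ satisfies (8), take the largest. Then $\ln L\ge c\ln\min\{K,2+T/K^2\}$, and (9) is the required bound.

Otherwise, either $K<2^{112}$, in which case (F1) suffices, or $T<2^{332}K^2$. In the latter case, use only $K'=\lfloor2^{-166}\sqrt T\rfloor$ of the arms. If $K'\ge2^{112}$, then (9) with $d=110$ gives regret at least $cT$. If not, $T$ is bounded by an absolute constant and (F1) suffices. ∎

## E Useful results

We use the following published facts. Here the $\xi_i$ are independent uniform signs.

- **(F1)** Every learner has expected regret at least $c\sqrt T$ on some two-armed bandit with i.i.d. rewards (Auer et al., 2002).
- **(F2)** For $q\ge2$, martingale differences $d_s$ satisfy $\|\sum d_s\|_{L^q}\le C_q\|(\sum d_s^2)^{1/2}\|_{L^q}$, where $C_q$ depends only on $q$ (Burkholder, 1973).
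- **(F3)** Let $A$ be a finite subset of the Euclidean ball of radius $R$ about the origin, with packing numbers $M(\delta)$. Then $\mathbb E\max_{a\in A}|\langle\xi,a\rangle|\le C\int_0^R\sqrt{\ln(2M(\delta))}\,d\delta$. This is Dudley's bound (Boucheron et al., 2013).
- **(F4)** Let the $F_t$ be independent random functions on a finite set, with $|F_t|\le b$ and $\max\sum_t\mathbb EF_t^2\le v$. Put $D=\mathbb E\max|\sum_t\xi_tF_t|$. Then $\mathbb E\max\sum_tF_t^2\le v+8bD$. With probability at least $1-e^{-x}$, also $\max|\sum_t(F_t-\mathbb EF_t)|\le C(D+\sqrt{vx}+bx)$. These follow from symmetrization, contraction and Talagrand's inequality (Boucheron et al., 2013; Klein and Rio, 2005).
- **(F5)** With $K$ arms, $M\ge2$ experts and adaptive rewards, EXP4-IX plays only recommended arms. With a single tuning, its regret is at most $C\sqrt{KT\ln M}\,\ln(2/\delta)$ with probability at least $1-\delta$, for each $\delta\in(0,1)$ (Neu, 2015). Its expected regret against the best expert in hindsight is therefore at most $C\sqrt{KT\ln M}$.

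Proposition 1 is due to Fredman (see Graham et al., 1980). Proposition 2 refines it for the case in which only a few successes are recorded.

> **Proposition 1.** On any $s$ sets, rankings produce at most $\binom{s+K-1}{K-1}$ sequences of winners.

It suffices to show that the number of wins of each arm determines the winners. Some arm that appears wins every set containing it, namely the highest such arm. Any arm with this property can be recognized, because its number of wins equals its number of appearances. Assign its sets to it, delete them, and repeat. ∎

Now fix a list of at most $T$ pairs $(S_i,a_i)$ with $a_i\in S_i$, and put $u=\lceil\ln(T+1)\rceil$. The *pattern* of a ranking is $P(\sigma)=\{i:\sigma(S_i)=a_i\}$.

> **Proposition 2.** There are at most $e^{3K}(1+ku/K)^{2K}$ patterns of size at most $k$.

Let $P=P(\sigma)$ have size at most $k$, and let $n_a=|\{i\in P:a_i=a\}|$.

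*Ordering the pattern.* We peel $P$ in stages. Let $U$ be the union of the sets $S_i$ over the unpeeled $i\in P$. Call an arm $a$ *ready* if it has not yet been chosen, $n_a>0$, and exactly $n_a$ pairs of the whole list have $a_i=a$ and $S_i\subseteq U$. For a ready arm, these are precisely its pairs in $P$, since all of those lie in $U$.

A ready arm exists until $P$ is exhausted. Indeed, the highest arm with unpeeled pairs is the highest arm of $U$, so it wins every subset of $U$ that contains it. Choose the ready arm of least index, peel its pairs in index order, and repeat.

*Encoding.* Scan $P$ in reverse peeling order. Mark $i$ if $S_i$ has more than $u$ arms outside the sets already marked. At most $K/u$ indices are marked.

For each arm $b$, let $\ell_b$ count the indices $i\in P$ with $b\in S_i$ that are peeled after the last marked set containing $b$. If no marked set contains $b$, count all $i\in P$ with $b\in S_i$. A marked index contributes to no counter, and an unmarked index contributes to at most $u$ counters. Thus $\sum_b\ell_b\le ku$.

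*Decoding.* Suppose we know the marked indices, $(n_a)$, $(\ell_b)$, and the pairs peeled so far. An arm $b$ lies in $U$ exactly when an unpeeled marked set contains it, or fewer than $\ell_b$ of the indices counted by $\ell_b$ have been peeled. So we can compute $U$, the next ready arm, and its pairs. By induction, these data determine $P$.

There are at most $(T+1)^{K/u}\le e^K$ choices of marked indices. There are at most $(e(1+ku/K))^K$ choices for each of the two vectors of counters. Multiplying gives the bound. ∎

> **Proposition 3.** Let $y_i$ be real weights, let $\Pi$ be a set of rankings, and put $\Omega=\max_{\sigma\in\Pi}\sum_{i\in P(\sigma)}y_i^2$. Then
> $$\mathbb E\max_{\sigma\in\Pi}\Big|\sum_{i\in P(\sigma)}\xi_iy_i\Big|\le C\sqrt{\Omega K\ln(4u)}.$$

We may assume $\Omega>0$, and we use the sampling argument of Dudley (1978). Let $0<\eta\le1$. Take $M\ge2$ patterns from $\Pi$ whose pairwise symmetric differences have $\sum y_i^2>\eta\Omega$. Keep each index $i$ independently with probability $1-e^{-\tau y_i^2}$, where $\tau=3\ln M/(\eta\Omega)$.

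Two patterns coincide on the kept indices with probability at most $M^{-3}$, so all remain distinct with probability at least $3/4$. Their average size has expectation at most $\tau\Omega$, so it is at most $2\tau\Omega$ with probability at least $1/2$. Hence some sublist has at least $M/2$ distinct patterns of size at most $4\tau\Omega$.

By Proposition 2, $x=(\ln M)/K$ satisfies $x\le4+2\ln(1+12ux/\eta)$. This gives $\ln M\le CK\ln(4u/\eta)$. Applying (F3) with $R=\sqrt\Omega$ and $\eta=\delta^2/\Omega$ completes the proof. ∎

## F Notation summary

- $K$, $T$: the numbers of arms and rounds.
- $S_t$, $X_t$, $I_t$: the available set, the reward vector and the arm played in round $t$.
- $\sigma(S)$: the highest arm of $S$ under the ranking $\sigma$.
- $R_T$: the regret against the best ranking in hindsight.
- $V_{\rm sto},V_{\rm obl},V_{\rm ada}$: the minimax values when the schedule is known.
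- $z_t$, $\theta$, $f_\theta$: the available blockers, their hidden bits, and the indicator that all available bits equal one.
- $\beta=2^{-r}$: the probability that $f_\theta(z_t)=1$ for uniform $\theta$.
- $N_g$: the number of pulls of candidate $g$.
- $P(\sigma)$: the pattern of $\sigma$ on a list of (set, arm) pairs.

Other symbols are local to the section that defines them.
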